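# Optimal Regret for the Sequential Multiplayer Adversarial Bandit Problem under Reward Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of $M$ players with $K$ arms each who act in a fixed order. Each player sees the choices of the earlier players and a private, noisy copy of the losses of all joint actions. The best bound stated so far for this problem is $\tilde O(M^2\sqrt T)$, for the algorithm `mHedge-B`. We first show that `mHedge-B` can suffer linear regret. We then give an algorithm with regret $O(\sqrt{TM\log K}+K^M\log^{12}(K^MT))$ against an adaptive adversary who sees every private observation. The minimax regret is therefore $\Theta(\sqrt{TM\log K})$ once $T$ exceeds a polynomial in the number of joint actions. A second tuning gives $\tilde O(M^{3/2}\sqrt T)$ at every horizon. Against an oblivious adversary we obtain $O(\sqrt{TM\log K}+M^2\log K)$. None of the algorithms uses shared randomness.

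## 1 Introduction

A single learner who chooses among $N$ actions and observes all their losses has minimax regret $\Theta(\sqrt{T\log N})$, attained by Hedge (Freund & Schapire, 1997). Independent sub-Gaussian noise in the observations does not change this rate. A team faces a harder problem, because each member controls one coordinate of the action and the members observe different noise.

This problem was posed in *The Learnability of the Multiplayer Adversarial Bandit Problem*, cited below as [LMAB], which builds on the information asymmetric bandits of Chang et al. (2022). That paper shows that simultaneous play forces linear regret against an adaptive adversary. It also shows that sequential players with identical observations can reproduce Hedge on the $K^M$ joint actions. Under reward asymmetry, its Theorem 8 states the bound $4M^2\log K\sqrt{2T\log T}+1$ for `mHedge-B`, and it leaves matching bounds open. Other related works are discussed in Appendix A.

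**Our contribution.** We determine the minimax regret under reward asymmetry at long horizons, and we lower the power of $M$ at all horizons.

| Result | Adversary | Regret |
|---|---|---|
| `mHedge-B`, as stated in [LMAB] | adaptive | $\tilde O(M^2\sqrt T)$ |
| `mHedge-B`, Theorem 1 | oblivious | $\Omega(T)$ |
| `mHedge-MS`, Theorem 6(a) | adaptive | $O(\sqrt{TM\log K}+K^M\log^{12}(K^MT))$ |
| `mHedge-MS`, Theorem 6(b) | adaptive | $\tilde O(M^{3/2}\sqrt T)$ |
| `mHedge-Pair`, Theorem 8 | oblivious | $O(\sqrt{TM\log K}+M^2\log K)$ |
| Every algorithm (classical) | oblivious | $\Omega(\sqrt{TM\log K})$ |

Here $\tilde O$ hides powers of $\log T$ and $\log K$. In view of Theorem 1, Theorem 6 is, to our knowledge, the first valid $\sqrt T$ guarantee for this model against an adaptive adversary.

The obstacle is that conditional distributions taken from different copies of Hedge do not combine into the gradient of a potential. An adversary can drive the cumulative losses around a loop and collect regret on every lap. Our remedy is to tilt Hedge towards the actions whose weight has recently grown, on all dyadic time scales at once. The tilt saves loss in proportion to the squared Hellinger movement of the Hedge distribution, and this saving pays for the players' disagreement.

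## 2 Preliminary

**Sequential Setting with Reward Asymmetry.** Let $M,K,T\ge2$, $\mathcal A=[K]^M$, $N=K^M$ and $d=\log(NT)$. Round $t$ proceeds as follows.

1. The adversary chooses $\ell_t:\mathcal A\to[0,1]$.
2. For $i=1,\dots,M$, player $i$ sees $a_{t,1},\dots,a_{t,i-1}$ and chooses $a_{t,i}$.
3. The team incurs $\ell_t(a_t)$, and player $i$ observes $\ell_t+X_t^i$.

The variables $X^i_t(a)$ are independent, centered and 1-sub-Gaussian, and are outside the adversary's control. A player never sees the actions of later players. This is Problem B of [LMAB]. The regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_t(a)\Big].$$

**Oblivious vs Adaptive Adversary.** An oblivious adversary fixes all losses in advance. An adaptive adversary may use everything that happened before round $t$, including all private noise. It therefore knows the conditional law of $a_t$.

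**Notation.** The letters $C,c$ denote positive absolute constants that may change from line to line. Operations on functions on $\mathcal A$ are pointwise. For distributions $p,q$, write
$$\|f\|_p=\langle p,f^2\rangle^{1/2},\qquad H(p,q)=\|\sqrt p-\sqrt q\|_2.$$
For a tuple of functions $w=(w^1,\dots,w^M)$, write $|w|=(\sum_i(w^i)^2)^{1/2}$ and $\|w\|_*=\max_a|w|(a)$.

The *splice* of positive distributions $z^1,\dots,z^M$ on $\mathcal A$ is
$$P(a)=\prod_{i=1}^M z^i(a_i\mid a_1,\dots,a_{i-1}).$$
It is the law of the joint action when player $i$ samples from the conditional of $z^i$.

**Martingale Inequalities.** Let $E_k^z$ be conditional expectation under $z$ given the first $k$ coordinates, and let $D^z_k=E^z_k-E^z_{k-1}$. We omit $z$ when it is clear. By orthogonality,
$$\Big\|\sum_iD_if^i\Big\|_z^2=\sum_i\|D_if^i\|_z^2\le\sum_i\|f^i\|_z^2.\tag{1}$$
We also use two classical facts (see Garsia, 1973).

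- *Doob's inequality.* The function $f^*=\max_{0\le k\le M}E_k|f|$ satisfies $\|f^*\|_z\le2\|f\|_z$. By duality, $\|\sum_iE_{i-1}b_i\|_z\le2\|\sum_ib_i\|_z$ for all $b_i\ge0$.
- *The John–Nirenberg inequality.* If $E_k[(f-E_{k-1}f)^2]\le b^2$ pointwise for every $k\ge1$, then $\langle z,e^{c|f-E_0f|/b}\rangle\le C$.

## 3 A Linear-Regret Lower Bound for `mHedge-B`

The algorithm `mHedge-B` plays the splice of the distributions $p_t^i\propto\exp(-\eta\sum_{s<t}(\ell_s+X_s^i))$, with $\eta=\sqrt{M\log K/T}$. Its analysis in [LMAB] multiplies the regret of Hedge by a bound on a likelihood ratio, although such a bound applies only to the loss. It also requires $4M\eta\sqrt{2T\log(TK^M)}\le1$, which never holds for this $\eta$. The conclusion itself fails.

**Theorem 1** *For $M=K=2$ and standard Gaussian noise, there is an oblivious adversary against which `mHedge-B` has regret $\Omega(T)$.*

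**Proof:** The adversary moves a point $(x,y)$ from the origin in steps with $|\Delta x|,|\Delta y|\le\eta/2$, and assigns
$$\ell(1,2)=\tfrac12,\qquad\ell(1,1)=\tfrac12-\Delta x/\eta,\qquad\ell(2,1)=\ell(2,2)=\tfrac12-\Delta y/\eta.$$
After $t$ rounds, put $\sigma^2=\eta^2t$. Let $Z_1,\dots,Z_4\sim\mathcal N(0,\sigma^2)$ and a standard logistic variable $Z_5$ be independent. Player 1 chooses arm 1 with probability $\pi(x,y)=\mathbb P(U_x>y)$, where
$$U_x=\log(e^{x+Z_1}+e^{Z_2})-\log(e^{Z_3}+e^{Z_4})+Z_5.$$
The two players' noises are independent, so player 2 then chooses arm 1 with probability $r(x)=\mathbb E[(1+e^{Z_2-Z_1-x})^{-1}]$. The expected regret of the round against $(1,2)$ is thus $-\omega_\sigma(\Delta x,\Delta y)/\eta$, where
$$\omega_\sigma=\pi r\,dx+(1-\pi)\,dy.$$

This form is not closed for any $\sigma>0$. If it were, then $\partial_x\pi+r\,\partial_y\pi=0$, so the law of $U_x-\int_0^xr$ would not depend on $x$. However, the Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le\sigma^2\mathbb E|\nabla f(Z)|^2$ gives $\operatorname{Var}\log(e^{x+Z_1}+e^{Z_2})<\sigma^2$ for every $x$, and this variance tends to $\sigma^2$ as $x\to-\infty$. Hence $\operatorname{Var}U_x$ is not constant.

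Take $\sigma_0^2=\eta^2T=2\log2$. By Green's theorem there is an oriented rectangle, independent of $T$, with $\oint\omega_{\sigma_0}=-2b<0$. By uniform continuity there is $\delta>0$ such that, for large $T$, every lap of this rectangle during the last $\delta T$ rounds has $\sum\omega_\sigma(\Delta x,\Delta y)\le-b$.

The adversary waits until those rounds, walks to the rectangle, and runs laps of $O(1/\eta)$ rounds each. There are $\Omega(\eta T)$ laps, and each contributes at least $b/\eta$ to the regret. The approach and the unfinished lap contribute $O(\sqrt T)$ in absolute value. $\square$

## 4 Sequential Action Selection under Reward Asymmetry

### 4.1 Adaptive Adversary

Let $B=2^J$ with $J\ge1$, and let $\tau_j(t)=2^j\lfloor t/2^j\rfloor$. Put $\alpha_J=1/2$ and $\alpha_j=1/(2J)$ for $0\le j<J$. The *tilt* of a sequence of positive distributions $p_0,\dots,p_{B-1}$ is the sequence $z_t$ given by
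$$\psi_t=\sum_{j=0}^J\alpha_j\frac{p_t-p_{\tau_j(t)}}{p_t+p_{\tau_j(t)}},\qquad h_t=1+\frac{\psi_t-\langle p_t,\psi_t\rangle}{4},\qquad z_t=p_th_t.\tag{2}$$
Each $z_t$ is a distribution, and $1/2\le h_t\le3/2$.

---

**Algorithm 1** `mHedge-MS` (multiscale)

**Input:** $\eta$ and $B=2^J$. Set $Y=0\in\mathbb R^{\mathcal A}$, and repeat the following *phase* until $T$ rounds have been played.

1. Every player sets $q\propto e^{-\eta Y}$.
2. *Learning rounds*, indexed $t=0,\dots,B-1$ within the phase. Player $i$ computes $p^i_t\propto q\exp(-\eta\sum_{s<t}(\ell_s+X_s^i))$ and its tilt $z_t^i$. It samples its arm from $z_t^i$ conditioned on the earlier players' arms.
3. *Signalling rounds.* Player 1 rounds each coordinate of $Z=\sum_{t<B}(\ell_t+X^1_t)$ to the nearest integer in $[-T,T]$. It spells out the result $\hat Z$ in base $K$ with its next $N\lceil\log_K(2T+1)\rceil$ actions, while the others act arbitrarily. Every player adds $\hat Z$ to $Y$.

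---

Signalling rounds are ordinary rounds of the game and count towards the regret. If $B\ge T$, there are none.

Let the good event $\mathcal G$ be that $\|\sum_{t\in I}X_t\|_*\le8\sqrt{|I|d}$ for every interval $I\subseteq[T]$, where $X_t=(X_t^1,\dots,X_t^M)$.

**Lemma 2** $\mathbb P(\mathcal G^c)\le(NT)^{-14}$.

**Proof:** A sum $W$ of $n$ independent 1-sub-Gaussian variables has $\mathbb Ee^{W^2/(4n)}\le\sqrt2$. By Markov's inequality, the bound fails for a given pair $(I,a)$ with probability at most $2^{M/2}e^{-16d}$. There are at most $NT^2$ pairs. $\square$

The next lemma controls the error of splicing. Its constants do not depend on the number of players.

**Lemma 3** *Let $z$ be a positive distribution, and let $z^i\propto ze^{y^i}$ with $\|y\|_*\le\varepsilon\le c$. Let $P$ be the splice of the $z^i$, and put $\Lambda=\log(P/z)$.*

*(i) If $z$ and $y$ depend differentiably on a parameter and $v=\dot z/z$, then*
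$$\Big\|\dot\Lambda-\sum_iD_i\dot y^i\Big\|_z\le C\varepsilon\,\big\||v|+|\dot y|\big\|_z.$$

*(ii) $\langle z,e^{c|\Lambda|/\varepsilon}\rangle\le C$.*

**Proof:** Write $E^i_k$ for $E_k^{z^i}$. Since $E^i_kf=E_k[e^{y^i}f]/E_ke^{y^i}$,
$$|(E^i_k-E_k)f|\le C\,E_k\big[|y^i|(|f|+E_k|f|)\big].\tag{3}$$

(i) Put $g=|v|+|\dot y|$, $g^i=v+\dot y^i$ and $f^i=(E_i^i-E_{i-1}^i)g^i$. Then $f^i$ is the derivative of $\log z^i(a_i\mid a_1,\dots,a_{i-1})$, and $v=\sum_iD_iv$. Moreover,
$$f^i=D_ig^i+D_i(E^i_i-E_i)g^i+E_{i-1}f^i.$$
Therefore
$$\dot\Lambda-\sum_iD_i\dot y^i=\sum_iD_i(E^i_i-E_i)g^i+\sum_iE_{i-1}f^i.\tag{4}$$
By (3), Jensen's inequality and Doob's inequality,
$$\sum_i\|(E^i_i-E_i)g^i\|_z^2\le C\sum_i\|y^ig^*\|_z^2\le C\varepsilon^2\|g\|_z^2.$$
With (1), this bounds the first sum in (4). It also gives $\sum_i\|D_if^i\|_z^2\le C\|g\|_z^2$.

Since $E^i_{i-1}f^i=0$, inequality (3) gives $|E_{i-1}f^i|\le CE_{i-1}b_i$, where $b_i=|y^i|(|f^i|+E_{i-1}|f^i|)$. In particular $\|E_{i-1}f^i\|_z\le C\varepsilon\|f^i\|_z$, so $\|f^i\|_z\le2\|D_if^i\|_z$. The dual Doob inequality and Cauchy–Schwarz in $i$ now yield
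$$\Big\|\sum_iE_{i-1}f^i\Big\|_z\le C\Big\|\sum_ib_i\Big\|_z\le C\varepsilon\Big(\sum_i\|f^i\|_z^2\Big)^{1/2}\le C\varepsilon\|g\|_z.$$

(ii) Apply (i) and (1) along the path $ry$, $0\le r\le1$, with $z$ fixed. This gives $\|\Lambda\|_z\le C\varepsilon$. Now $\Lambda=\sum_i\lambda_i$, where $\lambda_i=\log E_ie^{y^i}-\log E_{i-1}e^{y^i}$ depends on the first $i$ coordinates and $|\lambda_i|\le2\varepsilon$. The same norm bound, applied conditionally on a prefix of length $k$, gives $E_k[(\sum_{i>k}\lambda_i)^2]\le C\varepsilon^2$. Hence $E_k[(\Lambda-E_{k-1}\Lambda)^2]\le C\varepsilon^2$ and $|E_0\Lambda|\le C\varepsilon$. The John–Nirenberg inequality completes the proof. $\square$

**One Phase.** Lemmas 4 and 5 are deterministic, so they hold however the losses were chosen. They compare the team with a single reference learner.

Fix $B\le2T$, a positive distribution $q$, functions $g_0,\dots,g_{B-1}$, and tuples $w_0=0,w_1,\dots,w_B$. Assume that, for a small enough constant $c$,
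$$\eta\|g_t\|_\infty\le\frac{\varepsilon}{\sqrt B},\qquad\|w_t-w_s\|_*\le\varepsilon\sqrt{\frac{t-s}B}\quad(s<t),\qquad\varepsilon\le\frac c{\log^2T}.\tag{5}$$
Let $p_t\propto q\exp(-\eta\sum_{s<t}g_s)$ and $p_t^i\propto p_te^{w_t^i}$, with tilts $z_t=p_th_t$ and $z_t^i$. Let $P_t$ be the splice of the $z^i_t$, and put
$$\Lambda_t=\log(P_t/z_t),\qquad\rho=\max_{t<B}H(p_t,q).$$
Call the phase *balanced* if $\sum_iD_i^qw_t^i=0$ for every $t$.

Let $\beta=C_1\varepsilon\log T\le1$, where $C_1$ is a large absolute constant, and define
$$\chi(x)=e^{\max(-\beta,\min(x,\beta))}-1,\qquad G_t=\sqrt{p_t}\,h_t\,\chi(\Lambda_t).$$

**Lemma 4** *(i) $\langle z_t,|e^{\Lambda_t}-1-\chi(\Lambda_t)|\rangle\le C/T$.*

*(ii) If a dyadic subinterval of $[0,B)$ of length $2^k\ge2$ has left endpoint $s$ and midpoint $m$, then*
$$\|G_m-G_s\|_2\le C\beta H(p_s,p_m)+C\kappa\|w_m-w_s\|_*.$$
*One may always take $\kappa=1$. In a balanced phase one may take $\kappa=\varepsilon+M\rho$.*

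**Proof:** *Step 1: perturbing the tilt.* Fix a set of scales $\mathcal J$ and positive distributions $p$ and $q_j$, $j\in\mathcal J$. Put
$$\psi=\sum_{j\in\mathcal J}\alpha_j\frac{p-q_j}{p+q_j},\qquad\psi'=\sum_{j\in\mathcal J}\frac{\alpha_j}2\Big(1-\Big(\frac{p-q_j}{p+q_j}\Big)^2\Big),$$
and define $h,z$ as in (2). Suppose that $\log p$ moves with velocity $f^\circ=f-\langle p,f\rangle$ while the $q_j$ stay fixed. Then $\log z$ moves with velocity
$$\mathcal Lf=f^\circ+\frac{\psi'f^\circ-\langle p,(\psi+\psi')f^\circ\rangle}{4h}.\tag{6}$$
In particular $|\mathcal Lf|\le C(|f|+\langle p,|f|\rangle)$.

Let $p^i\propto pe^{w^i}$ with $\|w\|_*\le\varepsilon$, and let the $q^i_j$ be perturbations of $q_j$ of the same kind. Build $z^i$ and $\mathcal L^i$ from $p^i$ and the $q_j^i$. Put
$$\zeta^i=|\log(p^i/p)|+\sum_{j\in\mathcal J}\alpha_j|\log(q^i_j/q_j)|,\qquad\xi^i=\zeta^i+\langle p,\zeta^i\rangle.$$
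We have $|\log(p^i/p)|\le|w^i|+C\langle p,|w^i|\rangle$, and likewise for $q_j^i$. Minkowski's inequality therefore gives $\|\xi\|_*\le C\varepsilon$.

Since $(p-q_j)/(p+q_j)=\tanh(\frac12\log(p/q_j))$, the perturbation changes each of $\log p,\psi,\psi',h$ by at most $C\xi^i$ pointwise. With $y^i=\log(z^i/z)$, it follows that
$$|y^i|\le C\xi^i,\qquad|(\mathcal L^i-\mathcal L)f|\le C\big(\xi^i|f|+\xi^i\langle p,|f|\rangle+\langle p,\xi^i|f|\rangle\big).\tag{7}$$
Thus $\|y\|_*\le C\varepsilon$. By Lemma 3(ii), the left side of (i) is at most
$$\langle z_t,e^{|\Lambda_t|}\mathbf 1\{|\Lambda_t|>\beta\}\rangle\le Ce^{\beta-c\beta/\varepsilon}\le C/T.$$

*Step 2: interpolation.* At times $s$ and $m$, the scales $j<k$ contribute zero to (2), for the reference learner and for every player. The scales $j\ge k$ have $\tau_j(s)=\tau_j(m)$. We may therefore use Step 1 with $\mathcal J=\{k,\dots,J\}$ and with the fixed distributions $q_j=p_{\tau_j(s)}$ and $q^i_j=p^i_{\tau_j(s)}$.

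Write $H=H(p_s,p_m)$ and $\Delta=w_m-w_s$. For $r\in[0,1]$, let $u$ be the unit vector proportional to $(1-r)\sqrt{p_s}+r\sqrt{p_m}$, and set $p=u^2$ and $w=w_s+r\Delta$. Then $G=uh\chi(\Lambda)$ is an absolutely continuous path from $G_s$ to $G_m$. Also $\|\dot u\|_2\le\sqrt2H$, so $v=\dot p/p$ satisfies $\|v\|_p\le3H$. Since $|\chi|\le2\beta$ and $\chi$ is $e$-Lipschitz, for almost every $r$,
$$\|\dot G\|_2\le C\beta(\|\dot u\|_2+\|\dot h\|_p)+C\|\dot\Lambda\|_p\le C\beta H+C\|\dot\Lambda\|_p.$$

We have $\dot z/z=\mathcal Lv$ and $\dot y^i=\mathcal L\Delta^i+(\mathcal L^i-\mathcal L)(v+\Delta^i)$. By (7),
$$\Big(\sum_i\|(\mathcal L^i-\mathcal L)(v+\Delta^i)\|_p^2\Big)^{1/2}\le C\varepsilon(H+\|\Delta\|_*).$$
The norms $\|\cdot\|_p$ and $\|\cdot\|_z$ are comparable, so Lemma 3(i) and (1) give
$$\|\dot\Lambda\|_p\le C\Big\|\sum_iD_i^z\mathcal L\Delta^i\Big\|_z+C\varepsilon(H+\|\Delta\|_*).\tag{8}$$
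By (1), the first term is at most $C\|\Delta\|_*$. This proves (ii) with $\kappa=1$.

*Step 3: the balanced case.* Along the path, $H(p,q)$ and all $H(p,q_j)$ are at most $C\rho$. Put $\gamma=\frac12\sum_{j\in\mathcal J}\alpha_j$. Since $\|(p-q_j)/(p+q_j)\|_p^2\le2H(p,q_j)^2$, each of $\|h-1\|_p$, $\|\psi'-\gamma\|_p$ and $H(z,q)$ is at most $C\rho$. By (6),
$$\mathcal Lf=(1+\gamma/4)f+\text{constant}+\text{error},\qquad\|\text{error}\|_p\le C\rho\|f\|_\infty.$$

We also have $\|(E^z_n-E^q_n)f\|_z\le4\|f\|_\infty H(z,q)$ for every $n$. To see this, let $U,V$ be the restrictions of $\sqrt z,\sqrt q$ to the extensions of one prefix of length $n$. The two conditional distributions differ in $\ell^1$ by at most
$$2\big\|U/\|U\|_2-V/\|V\|_2\big\|_2\le4\|U-V\|_2/\|U\|_2.$$
Square this, multiply by the prefix probability $\|U\|_2^2$, and sum over prefixes.

Each $D_i^z$ annihilates constants, and $\sum_iD_i^q\Delta^i=0$. Hence the first term of (8) is at most $CM\rho\|\Delta\|_*$. $\square$

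We can now weigh the saving from the tilt against the cost of splicing.

**Lemma 5** *Let $\mathcal E=\eta\sum_{t<B}\langle P_t,g_t\rangle+\log\langle q,e^{-\eta\sum_{t<B}g_t}\rangle$. Under (5), $\mathcal E\le C$. If the phase is also balanced and $\varepsilon\le c/(M\log^2T)$, then*
$$\mathcal E\le C\eta^2\sum_{t<B}\|g_t\|_q^2-\frac{H(p_B,q)^2}{48}+C\varepsilon^4\log^2T+\frac{CB}T.$$

**Proof:** Put $\delta_t=\log(p_{t+1}/p_t)$ and $V_t=\eta^2\|g_t\|_{p_t}^2$. Then $\|\delta_t\|_\infty\le1$, $\|\delta_t\|_{p_t}^2\le CV_t$, and
$$\mathcal E=-\sum_t\langle P_t,\delta_t\rangle=-\sum_t\langle z_t,\delta_t\rangle-\sum_t\langle P_t-z_t,\delta_t\rangle.$$
Let $S$ be the sum of $H(p_s,p_n)^2$ over all dyadic subintervals $[s,n)$ of lengths $1,2,\dots,B/2$. For $t<B$, the interval $[0,t)$ is a disjoint union of at most $J$ of these, so $\rho^2\le JS$.

*The saving.* Since $p_t\delta_t=p_{t+1}-p_t+O(p_t\delta_t^2)$,
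$$\langle z_t,\delta_t\rangle=\tfrac14\langle\psi_t,p_{t+1}-p_t\rangle+O(V_t).$$
Let $F(p;p')=\mathrm{KL}(p'\,\|\,(p+p')/2)$. Its gradient in $p$ is $\frac12\frac{p-p'}{p+p'}-\frac12$. Its Hessian is diagonal, with entries in $[0,1/(4p)]$. Therefore
$$\Big\langle\frac{p_t-p'}{p_t+p'},p_{t+1}-p_t\Big\rangle=2F(p_{t+1};p')-2F(p_t;p')+O(V_t).$$
With $p'=p_{\tau_j(t)}$, this telescopes over each dyadic interval of length $2^j$. Moreover $F(p';p')=0$ and
$$F(p;p')\ge H\Big(p',\frac{p+p'}2\Big)^2\ge\frac{H(p,p')^2}{12}.$$
Summing with the weights $\alpha_j$ gives
$$\sum_t\langle z_t,\delta_t\rangle\ge\frac{H(p_B,q)^2}{48}+\frac S{48J}-C\sum_tV_t.\tag{9}$$

*The cost.* Put $u_t=\sqrt{p_t}$, so that $u_t\delta_t=2(u_{t+1}-u_t)+O(u_t\delta_t^2)$. By Lemma 4(i),
$$\langle P_t-z_t,\delta_t\rangle=2\langle G_t,u_{t+1}-u_t\rangle+O(V_t+1/T).$$
We have $G_0=0$. Expanding $G_t$ along the binary digits of $t$ gives
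$$\sum_t\langle G_t,u_{t+1}-u_t\rangle=\sum_{[s,n)}\langle G_m-G_s,u_n-u_m\rangle,$$
where the sum is over dyadic intervals of length at least 2 and $m$ is the midpoint. By (5), $\sum_{[s,n)}\|w_m-w_s\|_*^2\le J\varepsilon^2$. Lemma 4(ii) and Cauchy–Schwarz bound the absolute value of the displayed sum by $C\beta S+C\kappa\varepsilon\sqrt{JS}$.

Since $J\le C\log T$, condition (5) gives $C\beta\le1/(96J)$. Combining this with (9),
$$\mathcal E\le C\sum_tV_t+\frac{CB}T-\frac{H(p_B,q)^2}{48}-\frac S{96J}+C\kappa\varepsilon\sqrt{JS}.\tag{10}$$

For $\kappa=1$, the last two terms total at most $C\varepsilon^2J^2\le C$, and $\sum_tV_t\le\varepsilon^2$. This proves the first claim.

In the balanced case, use $\|g_t\|_{p_t}\le\|g_t\|_q+\rho\|g_t\|_\infty$ and $\rho^2\le JS$ to get
$$\sum_tV_t\le2\eta^2\sum_t\|g_t\|_q^2+2\varepsilon^2JS,\qquad C\kappa\varepsilon\sqrt{JS}\le\frac S{192J}+C\varepsilon^4J^2+CM\varepsilon JS.$$
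When $\varepsilon\le c/(M\log^2T)$, the total coefficient of $S$ in (10) is negative. $\square$

**Theorem 6** *There are absolute constants $c_1,c_2,C>0$ such that `mHedge-MS` (Algorithm 1) has the following guarantees against every adaptive adversary.*

*(a) If $\eta=\sqrt{M\log K/T}$ and $B$ is the largest power of two not exceeding $\max\{2,c_1T/d^{11}\}$, then*
$$R_T\le C\sqrt{TM\log K}+CK^M\log^{12}(K^MT).$$

*(b) If $\eta=c_2/(\sqrt{Td}\log^2T)$ and $B$ is the smallest power of two with $B\ge T$, then*
$$R_T\le C\,(M\log K)\sqrt{T(M\log K+\log T)}\,\log^2T.$$

**Proof:** In a learning round, let $P_t$ be the splice played by the team. Then $\mathbb E\ell_t(a_t)=\mathbb E\langle P_t,\ell_t\rangle$. We complete an unfinished phase with fictitious rounds of zero loss and zero noise.

(b) Take $g_t=\ell_t$ and $w_t^i=-\eta\sum_{s<t}X_s^i$. On $\mathcal G$, condition (5) holds with $\varepsilon=8\eta\sqrt{Bd}$ if $c_2$ is small. Since $q$ is uniform, Lemma 5 gives
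$$\sum_t\langle P_t,\ell_t\rangle\le\min_a\sum_t\ell_t(a)+\frac{\log N+C}\eta.$$
The event $\mathcal G^c$ contributes at most $T\,\mathbb P(\mathcal G^c)\le1$ to the regret.

(a) If $c_1T/d^{11}<2$, then $R_T\le T\le Cd^{11}$. Assume otherwise.

*The reference learner.* In a phase that starts from $q$, define
$$\bar X_t=\sum_iD_i^qX_t^i,\qquad g_t=\ell_t+\bar X_t,\qquad w_t^i=\eta\sum_{s<t}(\bar X_s-X^i_s).$$
Then $p_t^i\propto p_te^{w^i_t}$ is the distribution computed by player $i$. The phase is balanced, because $D_i^q\bar X_t=D_i^qX_t^i$.

On $\mathcal G$ we have $\|\sum_{t\in I}\bar X_t\|_\infty\le16M\sqrt{|I|d}$ for every interval $I$ in the phase. So the first two conditions of (5) hold with $\varepsilon=24\eta M^{3/2}\sqrt{Bd}$. Since $M\le2d$ and $\eta^2T\le d$,
$$\varepsilon^2\le Cd^4\eta^2B\le Cc_1d^{-6}.$$
For small $c_1$ this gives $\varepsilon\le c/(M\log^2T)$. It also gives $\varepsilon^4\log^2T+B/T\le C\eta^2B$. By Lemma 5,
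$$\mathcal E\le C\eta^2\sum_t\|\bar X_t\|_q^2+C\eta^2B-\frac{H(p_B,q)^2}{48}.\tag{11}$$

*Passing to the observations of player 1.* Write $W=w_B^1$, $f=e^W-1$ and $H=H(p_B,q)$. Then
$$\log\langle q,e^{-\eta Z}\rangle-\log\langle q,e^{-\eta\sum_tg_t}\rangle=\log\langle p_B,e^W\rangle\le\langle p_B,f\rangle.$$
Use $p_B-q=2\sqrt q(\sqrt{p_B}-\sqrt q)+(\sqrt{p_B}-\sqrt q)^2$ and $\|f\|_\infty\le2\varepsilon\le1/96$ to get
$$\langle p_B,f\rangle\le\langle q,f\rangle+2H\|f\|_q+\frac{H^2}{96}\le\langle q,W\rangle+C\|W\|_q^2+\frac{H^2}{48}.$$
Adding (11), we obtain on $\mathcal G$
$$\eta\sum_t\langle P_t,\ell_t\rangle+\log\langle q,e^{-\eta Z}\rangle\le Q,\tag{12}$$
where
$$Q=-\eta\sum_t\langle P_t,\bar X_t\rangle+\langle q,W\rangle+C\|W\|_q^2+C\eta^2\sum_t\|\bar X_t\|_q^2+C\eta^2B.$$

*Expectations.* The distribution $q$ is fixed at the start of the phase, and $P_t$ is fixed before $X_t$ is drawn. Hence the first two terms of $Q$ have mean zero. The noise coordinates are independent with variance at most 1, so by (1), conditionally on $q$,
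$$\mathbb E\|\bar X_t\|_q^2=\sum_i\mathbb E\|D_i^qX_t^i\|_q^2\le\sum_a\sum_i\|D_i^q\mathbf 1_a\|_q^2\le\sum_aq(a)=1.$$
Thus the $M$ noise vectors together cost no more than one. It follows that $\mathbb E\|W\|_q^2\le4\eta^2B$ and $\mathbb EQ\le C\eta^2B$. There are $n\le2T/B\le Cd^{11}$ phases, so the sum $Q_{\rm tot}$ over all phases has $\mathbb EQ_{\rm tot}\le C\eta^2T$.

To restrict this to $\mathcal G$, let $\mu=1+\max_{t,i,a}|X^i_t(a)|$. Then $|Q_{\rm tot}|\le C(MT\mu)^2$ and $\mathbb E\mu^4\le CMNT$, so $\mathbb EQ_{\rm tot}^2\le C(NT)^6$. Cauchy–Schwarz and Lemma 2 give $\mathbb E[Q_{\rm tot}\mathbf 1_{\mathcal G}]\le C\eta^2T+C$.

*Summing the phases.* On $\mathcal G$ we have $\|Z\|_\infty\le B+8\sqrt{Bd}\le T$, so $\|\hat Z-Z\|_\infty\le1$. Define $\hat Z$ for the last phase too, even if it is not sent. The terms $\log\langle q,e^{-\eta\hat Z}\rangle$ telescope to $\log(N^{-1}\sum_ae^{-\eta Y(a)})$, where $Y$ is the sum of all the $\hat Z$. Writing $\sum'$ for a sum over all learning rounds, (12) gives on $\mathcal G$
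$${\sum}'\langle P_t,\ell_t\rangle-\min_a\sum_{t=1}^T\ell_t(a)\le\frac{\log N+Q_{\rm tot}}\eta+\max_a\Big|{\sum}'X_t^1(a)\Big|+2n.$$
The set of learning rounds is deterministic, so the maximum has expectation at most $\sqrt{2T\log(2N)}$. The event $\mathcal G^c$ contributes at most 1, and the signalling rounds contribute at most $CnNd\le CNd^{12}$. Substituting $\eta^2T=\log N$ completes the proof. $\square$

**Remark 7** *The classical lower bound for experts applies to every team strategy. Let $k=\lfloor\log_2N\rfloor\le T$. Label $2^k$ joint actions by bit strings, and form $k$ blocks of $\lfloor T/k\rfloor$ rounds. In each round of block $j$, the loss of a string is its $j$-th bit plus a fresh fair coin modulo 2, and unlabelled actions have loss 1. Leftover rounds have zero loss. The team loses at least $1/2$ per block round in expectation, while the best string gains $\Omega(\sqrt{T/k})$ in each block. So $R_T=\Omega(\sqrt{TM\log K})$. By Theorem 6(a), the minimax regret of Problem B is $\Theta(\sqrt{TM\log K})$ whenever $T\ge K^{2M}\log^{24}(K^MT)$.*

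### 4.2 Oblivious Adversary

Against an oblivious adversary, the additive term can be made polynomial in $M$. Player 1 does all the learning, and the others store two candidate joint actions. A switch between the candidates takes two rounds to signal. Replacing a candidate takes $O(M)$ rounds, and a tilt again pays for this.

---

**Algorithm 2** `mHedge-Pair`

1. Player 1 computes $p_t\propto\exp(-\eta\sum_{s<t}(\ell_s+X^1_s))$. It sets $q_1=p_1$ and, minimizing over distributions,
$$q_{t+1}=\arg\min_q\Big\{\mathrm{KL}(q\|p_{t+1})+\tfrac15\|q-q_t\|_1\Big\},\qquad\phi_t=p_t/q_t.$$
2. It maintains two independent samples $A_t,A_t'\sim q_t$, each updated by a maximal coupling of $q_t$ and $q_{t+1}$. With one uniform $U\in[0,1]$ drawn at the start, it sets $b_t=\mathbf 1\{U\le\frac12+\phi_t(A_t)-\phi_t(A'_t)\}$. The triple $(A_t,A_t',b_t)$ *selects* $A_t$ if $b_t=1$ and $A'_t$ otherwise.
3. Player 1 spells out the first triple with its first $2M+1$ actions. Outside messages, everyone plays the action selected by the last triple sent.
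4. If no message is in progress and the current triple differs from the last one sent, player 1 starts a message by playing an unexpected arm. Its next action says whether only the bit has changed. If the pair has changed, it uses $2M+1$ more rounds to send the triple as it stood when the message began.

---

**Theorem 8** *With $\eta=\min\{\sqrt{M\log K/(8T)},\,1/(10M+45)\}$, the regret of `mHedge-Pair` against every oblivious adversary satisfies*
$$R_T\le6\sqrt{TM\log K}+36M^2\log K.$$

**Proof:** The minimizer $q_t$ is positive, and its optimality conditions give $\max\phi_t/\min\phi_t\le e^{2/5}<3/2$. Since $\langle q_t,\phi_t\rangle=1$, we have $\phi_t\le3/2$ and $\max\phi_t-\min\phi_t\le1/2$. The threshold in step 2 thus lies in $[0,1]$. Given the noise, the selected action has law $2q_t(\frac12+\phi_t-1)=2p_t-q_t$.

Put $m_t=\log\langle p_t,e^{-\eta(\ell_t+X_t^1)}\rangle$. Jensen's inequality, sub-Gaussianity and Hoeffding's lemma give
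$$\mathbb Em_t\le-\eta\,\mathbb E\langle p_t,\ell_t\rangle+\eta^2.\tag{13}$$
Let $L^*=\min_a\sum_t\ell_t(a)$. Telescoping gives $\mathbb E\sum_tm_t\ge-\log N-\eta L^*$. Hence $\mathbb E\sum_t\langle p_t,\ell_t\rangle\le L^*+\log N/\eta+\eta T$.

Put $v_t=\|q_{t+1}-q_t\|_1$ and $V=\mathbb E\sum_tv_t$. By the definition of $q_{t+1}$,
$$\mathrm{KL}(q_{t+1}\|p_{t+1})+\frac{v_t}5\le\mathrm{KL}(q_t\|p_{t+1})=\mathrm{KL}(q_t\|p_t)+\eta\langle q_t,\ell_t+X_t^1\rangle+m_t.$$
Summing and using (13) gives $V/5\le\eta\,\mathbb E\sum_t\langle q_t-p_t,\ell_t\rangle+\eta^2T$. Therefore
$$\mathbb E\sum_t\langle2p_t-q_t,\ell_t\rangle-L^*\le\frac{\log N}\eta+2\eta T-\frac V{5\eta}.\tag{14}$$

Outside messages the team plays the currently selected action, so it remains to count message rounds. Given the noise, the pair changes at step $t$ with probability at most $v_t$. The bit alone changes with probability at most
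$$2\langle q_t,|\phi_{t+1}-\phi_t|\rangle\le3v_t+2\|p_{t+1}-p_t\|_1.$$
By (13), $\mathbb E\,\mathrm{KL}(p_t\|p_{t+1})\le\eta^2$, so Pinsker's inequality gives $\mathbb E\|p_{t+1}-p_t\|_1\le\sqrt2\eta$.

Charge each message after the first to a change of the triple since the previous message began, choosing a change of the pair when the message is long. No change is charged twice. The expected number of message rounds is then at most $2M+3+(2M+9)V+6\eta T$. Since $2M+9\le1/(5\eta)$, adding this to (14) gives
$$R_T\le\frac{\log N}\eta+8\eta T+2M+3.$$
The choice of $\eta$ yields the claim. $\square$

## 5 Conclusions

Splicing private copies of Hedge can give linear regret, but a multiscale tilt removes this failure. At long horizons, sequential players with private noise then match the regret of a single noiseless learner up to an absolute constant. This holds even when the adversary sees all their observations.

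**Limitations and future work.** Against an adaptive adversary, we prove the optimal rate only when $T$ is at least roughly $K^{2M}$. At shorter horizons, up to logarithms, the optimal dependence on $M$ lies between $\sqrt M$ and $M^{3/2}$. Theorem 6(b) also has more logarithmic factors than the bound stated in [LMAB]. We have not optimized the exponent 12, and we do not treat bandit feedback.

## References

[LMAB] *The Learnability of the Multiplayer Adversarial Bandit Problem.* Manuscript.

[FES] *A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions.* arXiv:2612.28113, 2026.

H. Abdelraouf and J. S. Shamma. Can a learner regret using a no-regret algorithm? A control-theoretic study of performance dominance. arXiv:2603.03173, 2026.

A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

P. Alatur, K. Y. Levy and A. Krause. Multi-player bandits: the adversarial case. JMLR 21, 2020.

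S. Bubeck, Y. Li, Y. Peres and M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. COLT, 2020.

W. Chang, M. Jafarnia-Jahromi and R. Jain. Online learning for cooperative multi-player multi-armed bandits. CDC, 2022. arXiv:2109.03818.

W. Chang and Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210, 2023.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS 55, 1997.

C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin, 1973.

S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.

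E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS 71, 2005.

H. Kao, C.-Y. Wei and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.

J. Östman, A. Gattami and D. Gillblad. Decentralized online bandit optimization on directed graphs with regret bounds. arXiv:2301.11802, 2023.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* 67, 1936.

## A Additional Related Works

Sequential teams with bandit feedback are studied by Kao et al. (2022) for stochastic rewards and by Östman et al. (2023) for adversarial rewards. There, each player receives the reward of the realized joint action, and the leading term of the bounds grows at least like $\sqrt{K^MT}$. In Problem B, an early player has no feedback on what the later players did. Alatur et al. (2020), Bubeck et al. (2020) and Gan (2026) treat adversarial collision models, whose joint losses have a special form.

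Several of our tools have precedents.

- The splice is the sampling rule of [LMAB].
- Signalling through actions is standard in multiplayer bandits. Chang & Lu (2023) use it under reward asymmetry.
- Gofer & Mansour (2016) study forecasters that are gradients of a potential, which is the viewpoint behind Theorem 1.
- Abdelraouf & Shamma (2026) show that a predictive term can improve replicator-type dynamics on every payoff trajectory. The saving (9) is of this kind.
- Agarwal et al. (2017) use a negative regret term to pay for combining learners.
- The dyadic summation in Lemma 5 is a discrete form of the integration argument of Young (1936).
- The lazy sampling in Algorithm 2 follows Kalai & Vempala (2005) and Geulen et al. (2010).

The closest single-learner work to Section 4.2 is [FES], which seeks low regret while subscribing to few experts. Algorithm 2 does not limit the number of candidates, and instead charges their replacement to the negative term in (14).
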